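# Adaptive tightening in distributed multi-agent MILPs: undecidability with two coupling constraints and an explicit feasibility time with one

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed algorithm of Falsone, Margellos, and Prandini for multi-agent Mixed Integer Linear Programs (MILPs), in which the agents learn how much to tighten the coupling constraints. Its iterates become feasible in finite time if the learned tightening satisfies a uniqueness condition. We ask whether one can tell in advance which tightening will be learned, and hence whether a run will succeed. For the usual power-law step sizes and in exact arithmetic, the answer is negative for one fixed MILP with two coupling constraints, even with constant symmetric weights arbitrarily close to exact averaging. Given the weights, it is undecidable whether any iterate is feasible. Among the runs that satisfy all assumptions of the finite-time result, the first feasible iteration has no computable bound. The construction uses exact ties between agents and a fixed tie-break rule. With a single coupling constraint, the same assumptions yield an explicit bound, also on time-varying networks. As an application, the distributed subgradient method can simulate a universal machine while minimizing an absolute value.**

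***Index Terms*—Optimization algorithms, distributed control, mixed integer programming, computability**

## I. Introduction

Let $m\ge2$ agents share $p$ resources and cooperate to solve the MILP

$$\min_{x_1,\dots,x_m}\ \sum_{i=1}^m c_i^\top x_i\quad\text{subject to:}\quad \sum_{i=1}^m A_ix_i\le b,\quad x_i\in X_i, \tag{$\mathcal P$}$$

where $b\in\mathbb R^p$ and $X_i$ is a mixed integer polyhedral set known to agent $i$. For $\rho\ge0$, let $\mathcal P_{\mathrm{LP},\rho}$ be the linear program obtained by replacing $X_i$ with $\operatorname{conv}(X_i)$ and $b$ with $b-\rho$. Its dual is

$$\max_{\lambda\ge0}\ \sum_{i=1}^m\phi_i(\lambda)-\lambda^\top(b-\rho),\qquad \phi_i(\lambda)=\min_{x_i\in V_i}(c_i^\top+\lambda^\top A_i)x_i, \tag{$\mathcal D_\rho$}$$

where $V_i$ is the vertex set of $\operatorname{conv}(X_i)$. We call the minimizers in $\phi_i(\lambda)$ the *responses* of agent $i$ to $\lambda$.

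In [1], responses to an optimal multiplier are shown to be feasible for $\mathcal P$, under a uniqueness condition, when $\rho$ equals the component-wise worst-case value

$$\tilde\rho=p\max_i\Big\{\max_{x_i\in X_i}A_ix_i-\min_{x_i\in X_i}A_ix_i\Big\}.$$

In [2], a central unit learns a value $\bar\rho\le\tilde\rho$ from the responses that actually occur. In [3], consensus replaces the central unit. Both papers prove feasibility after finitely many iterations, but their uniqueness assumption and performance bound refer to $\bar\rho$, which is an outcome of the whole infinite run. This raises our question: *can $\bar\rho$, and with it the success of the run, be predicted from the problem data and the network?*

Later works reduce the tightening [4], [5]. The feasibility time in [4, Theorem IV.7] is again only shown to exist. For $p=1$, a central unit can avoid tightening by bisection [6]. A bound on the feasibility time is left open in [3, Remark 1], and we know of none since.

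We show that for $p=2$ prediction is impossible and no computable bound exists. We also give an explicit bound for $p=1$, so two is the smallest number of constraints for which computable bounds fail.

The closest hardness result we know for an optimization method is that online gradient descent can encode polynomial-space computations [7]. Piecewise affine maps can simulate Turing machines [8], using expanding pieces to read stored digits. Here the linear part is a symmetric averaging matrix, which strongly contracts disagreement. Our construction borrows the storage of numbers in time differences from spiking networks [9], the comparison of clocks with different rates from hybrid systems [10], and one-way propagation through refractory periods from excitable media [11]. The new step is to realize these mechanisms within the unmodified algorithm of [3].

Section II recalls the algorithm and states the results, which are proved in Section III. Section IV treats the distributed subgradient method, and Section V concludes the paper.

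## II. Algorithm under study

In Algorithm 1, $W(k)$ is the matrix of communication weights, $[\,\cdot\,]_+$ is the projection onto $\mathbb R^p_+$, and maxima and minima of vectors are component-wise. The tie-break rule in step 2 depends only on the set of responses.

**Algorithm 1** Distributed adaptive tightening [3]

Set $\lambda_i(0)=\rho_i(0)=0$, $\bar s_i(0)=-\infty$, $\underline s_i(0)=+\infty$. For $k=0,1,\dots$, each agent $i$ computes:

1. $\ell_i(k)=\sum_jW_{ij}(k)\lambda_j(k)$
2. $x_i(k+1)\leftarrow$ a response to $\ell_i(k)$
3. $\bar s_i(k+1)=\max\{\bar s_i(k),A_ix_i(k+1)\}$, $\ \underline s_i(k+1)=\min\{\underline s_i(k),A_ix_i(k+1)\}$
4. $\rho_i(k+1)=\max\big\{\max_{j:W_{ij}(k)>0}\rho_j(k),\ p(\bar s_i(k+1)-\underline s_i(k+1))\big\}$
5. $g_i(k)=A_ix_i(k+1)-(b-\rho_i(k+1))/m$
6. $\lambda_i(k+1)=[\ell_i(k)+\alpha(k)g_i(k)]_+$

### *A. Statement of the main results*

We use the assumptions of [3], specialized to the step sizes suggested there.

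**Assumption 1** (Boundedness)**.** *Every $X_i$ is non-empty and bounded.* □

**Assumption 2** (Step size)**.** *$\alpha(k)=\alpha_1/(k+1)^{\alpha_2}$, with $\alpha_1>0$ and $\alpha_2\in(1/2,1]$.* □

**Assumption 3** (Network)**.** *Every $W(k)$ is doubly stochastic, and its diagonal and non-zero entries exceed a constant $l\in(0,1)$. The edges used infinitely often form a strongly connected graph, and each of them is used in every window of $T$ iterations.* □

Under these assumptions, all $\rho_i(k)$ reach a common final value $\bar\rho$ in finite time [3, Proposition 1].

**Assumption 4** (Uniqueness)**.** *$\mathcal P_{\mathrm{LP},\bar\rho}$ has exactly one solution $\bar x^\star$, and $\mathcal D_{\bar\rho}$ has exactly one solution $\bar\lambda^\star$.* □

**Assumption 5** (Slater)**.** *Some feasible point of $\mathcal P_{\mathrm{LP},\bar\rho}$ satisfies all coupling constraints strictly.* □

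Let $K_\rho$ be the first iteration at which all agents hold $\bar\rho$. Let $K_1$ be the first $k$ for which $x(k)$ is feasible for $\mathcal P$, and let $K_f\ge K_1$ be the first $k$ from which all iterates are feasible.

We use the following theorem of Conway [12]. Given a list of positive fractions $a_1/a_1',\dots,a_I/a_I'$ in lowest terms and a positive integer $N_0=N$, obtain $N_{h+1}$ by multiplying $N_h$ by the first fraction that gives an integer, and stop if there is none. *There is a list for which it is undecidable, given $N$, whether the iteration stops.* We fix such a list and let $h(N)\le\infty$ be the number of multiplications performed.

**Theorem 1** (Two coupling constraints)**.** *Fix a step size as in Assumption 2, and break ties by choosing the smallest response. There is a feasible instance $\mathcal P^\circ$ with $p=2$, in which each agent has one variable, binary or fixed, with the following property.*

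*For every $\epsilon>0$ there is a computable sequence of rational, symmetric, positive semidefinite, doubly stochastic matrices $W_N$, $N\ge1$, with entries above $1/(2m)$ and second largest eigenvalue at most $\epsilon$, such that the run with $W(k)\equiv W_N$ satisfies:*

*(i) if $h(N)<\infty$, then $\bar\rho=\tilde\rho$, Assumptions 1–5 hold, and $K_1$, $K_f$, $K_\rho$ are finite and larger than $h(N)$;*

*(ii) if $h(N)=\infty$, then $\bar\rho\ne\tilde\rho$, Assumption 4 fails, and no iterate is feasible.*

*The data of $\mathcal P^\circ$ are rational if $\alpha_1$ is rational and $\alpha_2=1$.* □

**Corollary 1** (Undecidability)**.** *Take $\alpha(k)=1/(k+1)$, the tie-break rule above, and the instance $\mathcal P^\circ$. Given a constant rational weight matrix satisfying Assumption 3, no algorithm computes $\bar\rho$, decides Assumption 4, or decides whether some iterate is feasible. No total computable function of the weights bounds $K_1$, $K_f$, or $K_\rho$ on the runs satisfying Assumptions 1–5, even if it also receives $\bar\rho$, $\bar x^\star$, and $\bar\lambda^\star$.* □

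For the upper bounds, set $T_0=(m-1)T$, $\beta=(1-l^{T_0})^{1/T_0}$, $\Theta=2(1+l^{-T_0})/(1-l^{T_0})$, and

$$G=\max_{i,\ x_i\in X_i,\ 0\le\rho\le\tilde\rho}\Big\|A_ix_i-\frac{b-\rho}m\Big\|,\qquad \Lambda=\frac{2mG\Theta}{(1-\beta)^2}.$$

When $p=1$, let $0=\pi_0<\dots<\pi_J$ list zero and the positive breakpoints of the functions $\phi_i$. Let $d$ be the minimum of $1$ and the gaps $\pi_{j+1}-\pi_j$, and set $B=mT\sum_i|V_i|$. Let $\nu$ be the least non-zero value of $|\sum_iA_ix_i+A_j(x'-x'')-b|$ over all $j$, $x_i\in V_i$, and $x',x''\in V_j$.

**Theorem 2** (One coupling constraint)**.** *Let $p=1$ and let Assumptions 1–4 hold. Then $K_f\le k_1+1$ for any $k_1\ge k_0\ge1$ such that*

$$\alpha(k_0)\le\frac d{4(\Lambda+(B+1)G)},\qquad \frac\nu m\sum_{r=k_0}^{k_1-1}\alpha(r)\ge\pi_J+G\sum_{r=0}^{k_0-1}\alpha(r).\qquad\square$$

This bound involves neither $\bar\rho$ nor $K_\rho$. For general $p$, a standard subgradient estimate gives a bound in terms of $K_\rho$. Under Assumption 4, polyhedrality provides $\sigma,\eta>0$ such that the optimality gap of any $\lambda\ge0$ in $\mathcal D_{\bar\rho}$ is at least $\sigma\|\lambda-\bar\lambda^\star\|$, and responses to any $\lambda$ within distance $\eta$ of $\bar\lambda^\star$ are responses to $\bar\lambda^\star$.

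**Proposition 1** (After the tightening has settled)**.** *Under Assumptions 1–4, $K_f\le k_1+1$ for any $k_1\ge k_0\ge K_\rho$ such that*

$$\alpha(k_0)\le\frac{\sigma\eta}{2m^{3/2}G(4\Lambda+G)},\qquad \frac\sigma{2m}\sum_{r=k_0}^{k_1-1}\alpha(r)\ge\|\bar\lambda^\star\|+G\sum_{r=0}^{k_0-1}\alpha(r).$$

*This also holds for the initialization $\rho_i(0)=\tilde\rho$, for which $\bar\rho=\tilde\rho$ and $K_\rho=0$.* □

In [3, Remark 1] the running time is split into an exploration phase and a convergence phase. Our results place the obstruction in the first. Indeed, on $\mathcal P^\circ$ the worst-case tightening gives feasibility within a time independent of $N$.

## III. Proof of the main results

Assumption 2 gives

$$1\le\frac{\alpha(r)}{\alpha(k)}\le\frac{k+1}{r+1}\le k-r+1,\qquad 0\le r\le k. \tag{1}$$

Since $\sum_{j\ge0}(j+1)4^{-j}<2$, it follows that

$$\sum_{r=0}^{s}\alpha(r)\theta^{k-r}\le2\alpha(s)\theta^{k-s},\qquad 0<\theta\le1/4. \tag{2}$$

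### *A. A symmetric relay network*

A *relay network* has nodes $0,\dots,n$ and $M$ rational *modes* $(\theta_q,\kappa_q,v_q)$, with rate $\theta_q\in(0,1)$, gain $\kappa_q>0$, and $v_q\in\mathbb Q^{n+1}$. Node $j$ *fires* at time $k$ if $u_j(k)=1$ and is *silent* if $u_j(k)=0$. Node $0$ always fires. At time $1$ only nodes $0$ and $1$ fire. For $k\ge2$, node $j\ge1$ fires if and only if

$$y_j(k)=-\sum_{r=1}^{k-1}\alpha(r)\sum_{q=1}^M\kappa_q\theta_q^{k-r}[v_q]_j\,v_q^\top u(r)>0. \tag{3}$$

**Proposition 2** (Simulation)**.** *There are $n\ge3$ and $M\ge1$ such that, given $N$ and a rational $\epsilon>0$, one can compute a relay network of this size, with rates at most $\epsilon$, in which node $n$ fires at some time if and only if $h(N)<\infty$. It does not fire before time $h(N)$.* □

The network represents $N_h$ as the length of a time interval. A finite controller counts this length modulo $Q=\prod_ia_i'$. A timer then multiplies it by the required fraction, by waiting until an older, slowly decaying signal overtakes a newer, quickly decaying one.

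*Nodes.* The *timers* are a node $\star$ of parity $0$ and nodes $(o,i)$ of parity $o\in\{0,1\}$, $i=1,\dots,I$. A *state* is a pair $S=(\tau,c)$ with $\tau$ a timer and $c\in\{0,\dots,Q\}$. Each state has six *gates*, named $\mathsf{in}$, $\mathsf{go}$, $\mathsf{wait}$, $\mathsf{test}$, $\mathsf{yes}$, $\mathsf{no}$. Node $1$ is $\mathsf{in}_{(\star,0)}$, and node $n$ is one further gate, $\mathsf{out}$.

*Links.* For each state $S=(\tau,c)$, with $\tau$ of parity $o$, introduce the following undirected links:

- $\mathsf{in}$–$\mathsf{go}$, $\mathsf{go}$–$\mathsf{wait}$, $\mathsf{go}$–$\mathsf{test}$, $\tau$–$\mathsf{test}$, $\mathsf{wait}$–$\mathsf{no}$, and $\mathsf{test}$–$\mathsf{yes}$, of weight $2$;
- $\mathsf{test}$–$\mathsf{no}$, of weight $-2$;
- a link of weight $1$ from $\mathsf{no}$ to its *successor* $\mathsf{in}_{(\tau,(c\bmod Q)+1)}$;
- if $c\ge1$, a link of weight $1$ from $\mathsf{yes}$ to its successor, which is $\mathsf{in}_{((1-o,i),0)}$ for the first $i$ with $a_i'\mid c$, or $\mathsf{out}$ if there is no such $i$.

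The *threshold* is $1/2$ for $\mathsf{in}$ gates and $\mathsf{out}$, $5/2$ for $\mathsf{test}$ gates, and $3/2$ for the other gates. Each gate is linked to node $0$ with weight equal to minus its threshold.

*Timer parameters.* Each timer has parameters $(a,a',\Delta)$ and two sets of gates $\mathcal C\subseteq\mathcal H$. For $(o,i)$ the parameters are $(a_i,a_i',5)$. The set $\mathcal H$ consists of the gates $\mathsf{in}_{(\tau,c)}$ with $\tau$ of parity $1-o$, and $\mathcal C$ of those with $c=0$. For $\star$ the parameters are $(1,1,4N+1)$, and $\mathcal C=\mathcal H=\{\mathsf{in}_{(\star,0)}\}$.

*Modes.* Write $e_j$ for unit vectors and $\chi$ for indicator vectors. The modes are:

| one mode for each | $\theta$ | $\kappa$ | $v$ |
|---|---|---|---|
| link $i$–$j$ of weight $w$ | $\delta^5$ | $\lvert w\rvert\delta^{-5}$ | $e_i-\operatorname{sgn}(w)e_j$ |
| gate $j$ | $\mu^2$ | $\mu^{-5}$ | $e_j$ |
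| timer $\tau$ | $\mu^{2a}$ | $\delta$ | $\chi_{\mathcal C}-\delta e_\tau$ |
| timer $\tau$ | $\mu^{2(a+a')}$ | $\delta\mu^{1-2a'\Delta}$ | $\chi_{\mathcal H}+\delta e_\tau$ |

The numbers $n$ and $M$ do not depend on $N$. Set $\Omega=n+M+\sum_{\text{links}}|w|$ and $\Gamma=1+2N+\max_ia_i/a_i'$. Take $\mu=\min\{\epsilon,1/(100\Omega\Gamma)\}$ and $\delta=\mu^\omega$, where $\omega$ is the largest of the numbers $2a$ and $2a'\Delta$ over all timers.

**Lemma 1** (Gates)**.** *A gate fires at $k+1$ if and only if it did not fire at $k$ or $k-1$, and its links to the gates and timers firing at $k$ have total weight above its threshold.*

*Proof.* Split $y_j(k+1)/\alpha(k)$ according to the lag $t=k+1-r$, noting that $1\le\alpha(r)/\alpha(k)\le t$. Three groups of terms are small in absolute value:

- link modes at lags $t\ge2$ give at most $2\Omega\sum_{t\ge2}t\delta^{5(t-1)}\le\mu$;
- timer modes, whose gains are at most $\mu$, give at most $Mn\mu\sum_{t\ge1}t\mu^{2t}\le\mu$;
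- the gate's own mode at lags $t\ge3$ gives at most $\sum_{t\ge3}t\mu^{2t-5}\le4\mu$.

If the gate fired at $k$ or $k-1$, its own mode gives at most $-1/\mu$ and the links at lag one give at most $\Omega$, so it is silent. Otherwise the remaining terms equal the total weight in the statement minus the threshold. This difference has absolute value at least $1/2>6\mu$, so it determines the sign. □

We say that a *round* starts at $k$ in state $S$ if $\mathsf{in}_S$ is the only gate firing at $k$, and no gate other than a $\mathsf{yes}$ or $\mathsf{no}$ gate fired at $k-1$.

**Lemma 2** (Rounds)**.** *Let a round start at $k$ in $S=(\tau,c)$. The sets of gates firing at $k+1$, $k+2$, $k+3$ are*

$$\{\mathsf{go}_S\},\ \{\mathsf{wait}_S,\mathsf{test}_S\},\ \{\mathsf{yes}_S\}\qquad\text{or}\qquad\{\mathsf{go}_S\},\ \{\mathsf{wait}_S\},\ \{\mathsf{no}_S\},$$

*according to whether or not $\tau$ fires at $k+1$. At $k+4$, the only gate that fires is the successor of the last gate, if it has one.*

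*Proof.* Apply Lemma 1 four times. A link of weight $1$ cannot fire a $\mathsf{yes}$ or $\mathsf{no}$ gate, and a timer alone cannot fire a $\mathsf{test}$ gate. Each backward signal of weight $2$ reaches a gate that fired two steps earlier and therefore stays silent. The forward signals give the listed sets, with $\mathsf{test}_S$ cancelling the input of $\mathsf{wait}_S$ to $\mathsf{no}_S$. □

*Proof of Proposition 2.* Set $s_0=1$, $t_h=s_h+4N_h$, and $s_{h+1}=t_h+4$. Let $\tau_0=\star$ and $\tau_{h+1}=((h+1)\bmod2,i)$, where $i$ indexes the fraction applied to $N_h$.

We show by induction on $h$ that rounds start at $s_h,s_h+4,\dots,t_h$ in states with timer $\tau_h$, that the first has $c=0$, and that only the last exits through $\mathsf{yes}$. The last round then has $c\ge1$ and $c\equiv N_h\pmod Q$. It leads to $(\tau_{h+1},0)$ if $N_{h+1}$ exists and to $\mathsf{out}$ otherwise, which proves the proposition.

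Let $(a,a',\Delta,\mathcal C,\mathcal H)$ belong to $\tau=\tau_h$. Put $(s,t)=(s_{h-1},t_{h-1})$ if $h\ge1$ and $(s,t)=(1,1)$ if $h=0$. In both cases,

$$k^*:=t_h+1=t+\Delta+\frac a{a'}(t-s),\qquad \alpha(s)\le\Gamma\alpha(t). \tag{4}$$

The inequality follows from (1). Indeed, $(t+1)/(s+1)$ equals $1+2N$ for $h=1$, and is at most $1+N_{h-1}/N_{h-2}$ for $h\ge2$ because $s_{h-1}\ge4N_{h-2}$.

By Lemma 2, it suffices to show that the first firing of $\tau$ after $s$ occurs at $k^*$. Let $s<k\le k^*$ and suppose that $\tau$ is silent at $s+1,\dots,k-1$. By the induction hypothesis and Lemma 2:

- the last firing in $\mathcal C$ before $k$ is at $s$;
- the last firing in $\mathcal H$ before $k$ is at some $t'\in[s,t]$, with $t'\ge k-4$ if $k\le t$ and $t'=t$ if $k>t$;
- no gate linked to $\tau$ fires at $s,\dots,k-1$.

Define

$$P=\alpha(s)\mu^{2a(k-s)},\qquad Z=\alpha(t')\mu^{2(a+a')(k-t')+1-2a'\Delta}.$$

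At most one $\mathsf{in}$ gate fires at a time. By (2), the contributions to $y_\tau(k)/\delta^2$ therefore satisfy the following bounds:

- the gates in $\mathcal C$, through the first timer mode, contribute between $P$ and $2P$;
- the gates in $\mathcal H$, through the second, contribute between $-2Z$ and $-Z$;
- earlier firings of $\tau$, through these two modes, contribute between $-2\delta(P+Z)$ and $0$;
- link modes at lags $j\ge2$ contribute at most $4\Omega\delta P\le P/4$ in absolute value, since $\delta^{5(j-1)}\le\delta^3\mu^{2aj}$;
- link modes at lag one contribute only if $k=s+1<k^*$, and then non-positively.

Finally,

$$\frac ZP=\frac{\alpha(t')}{\alpha(s)}\,\mu^{2a'(k-t'-\Delta)-2a(t'-s)+1}.$$

If $k\le t$, the exponent is at most $-1$ because $k-t'\le4<\Delta$. If $k>t$, it equals $2a'(k-k^*)+1$ by (4). Thus, for $k<k^*$, we have $Z\ge P/(\Gamma\mu)\ge100P$ and $y_\tau(k)<0$. For $k=k^*$, we have $Z\le\mu P$ and $y_\tau(k)>0$. □

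### *B. Embedding the network in Algorithm 1*

*Proof of Theorem 1.* Scaling all costs and step sizes by the same factor leaves $x_i(k)$ and $\rho_i(k)$ unchanged, so we take $\alpha_1=1$.

*Step 1: the instance.* There are paired agents $j^+,j^-$, $j=0,\dots,n+1+4M$, and nine unpaired agents, so $m=2(n+2+4M)+9\ge27$. Write $\mathbf1=(1,1)^\top$, $f=(1,-1)^\top$, and $R=n+5$, and set

$$b=(40m+2)\mathbf1+3f,\qquad \xi_1=40-\frac{40}m-\frac2{m^2},\qquad \xi=\xi_1+\frac{\alpha(1)}m\Big(n-3+\frac{14}m\Big).$$

Note that $38<\xi_1<\xi$. The agents are:

| agent | $X_i$ | $A_i$ | $c_i$ |
|---|---|---|---|
| $0^\pm$ | $\{1\}$ | $\mp\mathbf1$ | $0$ |
| sellers $j^+$, $1\le j<n$ | $\{0,1\}$ | $-\mathbf1$ | $2\xi$ |
| buyers $j^-$, $1\le j<n$ | $\{0,1\}$ | $\mathbf1$ | $-2\xi$ |
| large seller $n^+$ | $\{0,1\}$ | $-R\mathbf1$ | $2R\xi$ |
| starter $(n+1)^-$ | $\{0,1\}$ | $\mathbf1$ | $-2$ |
| other paired agents | $\{0\}$ | $0$ | $0$ |
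| base load | $\{1\}$ | $40m\mathbf1$ | $0$ |
| six switchers | $\{0,1\}$ | $f$ | $0$ |
| first reserve | $\{0,1\}$ | $(-R,0)^\top$ | $3R\xi$ |
| second reserve | $\{0,1\}$ | $(0,-R)^\top$ | $2R\xi$ |

We call a binary agent *on* when $x_i=1$. Turning on exactly three switchers gives a feasible point.

Here $\tilde\rho=2R\mathbf1$. At $\lambda=(3\xi,2\xi)^\top$, the reserves are indifferent, all sellers strictly prefer to be on, and the other binary agents strictly prefer to be off. With these choices, both constraints of $\mathcal P_{\mathrm{LP},\tilde\rho}$ are active exactly when the reserves take the values $1/R$ and $7/R$. By complementary slackness, this is the unique primal solution. Both values are fractional, which forces the dual solution to be $\lambda$. Turning both reserves fully on gives a Slater point. Hence Assumptions 4 and 5 hold whenever $\bar\rho=\tilde\rho$.

*Step 2: the weights.* We may assume that $\epsilon\le1/(2m)$ is rational. Take the network of Proposition 2, and append to each $v_q$ the coordinate

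$$[v_q]_{n+1}=m\Big([v_q]_1-\frac12\sum_{j=1}^{n-1}[v_q]_j\Big). \tag{5}$$

Let $Y$ have these extended vectors as columns, and choose an integer $D$ such that $D\operatorname{diag}(1/\kappa_q)-Y^\top Y$ is positive definite. Take its rational $LDL^\top$ factorization and write each pivot as a sum of four rational squares. This expresses the matrix as $C^\top C$ with $C\in\mathbb Q^{4M\times M}$.

Stacking $Y$ on $C$ gives orthogonal columns $\tilde v_q$ with $\|\tilde v_q\|^2=D/\kappa_q$. Therefore $E=D^{-1}\sum_q\kappa_q\theta_q\tilde v_q\tilde v_q^\top$ satisfies

$$E^t=D^{-1}\sum_q\kappa_q\theta_q^t\,\tilde v_q\tilde v_q^\top\quad(t\ge1),\qquad\|E\|\le\epsilon. \tag{6}$$

Order the agents as $+$, $-$, unpaired. Let $\Pi$ have all entries equal to $1/m$, and set

$$W_N=\Pi+\frac12\begin{bmatrix}E&-E&0\\-E&E&0\\0&0&0\end{bmatrix}. \tag{7}$$

The second term is positive semidefinite, with zero row sums, norm at most $\epsilon$, and entries at most $1/(4m)$ in absolute value. Thus $W_N$ has the stated properties.

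*Step 3: the first two iterations.* Let $\hat\lambda(k)=\frac1m\sum_i\lambda_i(k)$. At $k=0$, only the buyers and the starter turn on. Every multiplier except that of the base load is projected to zero, so

$$\ell_i(1)=\hat\lambda(1)=\xi_1\mathbf1-\frac3{m^2}f\quad\text{for all }i.$$

At $k=1$, the starter turns off, the switchers turn on, and no other agent changes. These seven agents have $\rho_i(2)=2\cdot\mathbf1$, and the others have $\rho_i(2)=0$. Hence

$$\sum_ig_i(1)=\Big(n-3+\frac{14}m\Big)\mathbf1+3f. \tag{8}$$

The residuals $\sum_iA_ix_i-b$ of $x(1)$ and $x(2)$ are $(n-2)\mathbf1-3f$ and $(n-3)\mathbf1+3f$, so both are infeasible.

Define $\tilde u(r)$ by $g_{j^-}(r)-g_{j^+}(r)=2\tilde u_j(r)\mathbf1$. The non-zero entries of $\tilde u(1)$ are $1$ at $j=0$, $1/2$ at $1\le j<n$, and $1/m$ at $j=n+1$. By (5),

$$\tilde v_q^\top\tilde u(1)=[v_q]_0+[v_q]_1=v_q^\top u(1). \tag{9}$$

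*Step 4: the simulation.* Let $k_{\rm out}\le\infty$ be the first firing time of node $n$. We show by induction, for $1\le k\le k_{\rm out}$, that:

(a) no projection is active at iterations $1,\dots,k-1$;

(b) $\tilde u(r)=(u(r),0)$ for $2\le r<k$;

(c) $\hat\lambda(k)=\xi_k\mathbf1+\gamma_kf$, with $|\gamma_k|\le3/m$ and $\xi_k=\xi$ for $k\ge2$;

(d) the large seller and the reserves are off in $x(1),\dots,x(k)$.

Step 3 gives the case $k=1$. Assume the statements at $k$. By (a) and (7), unpaired agents have $\ell_i(k)=\hat\lambda(k)$, while

$$\ell_{j^\pm}(k)=\hat\lambda(k)\pm z_j(k)\mathbf1,\qquad z(k)=-\sum_{r=1}^{k-1}\alpha(r)E^{k-r}\tilde u(r). \tag{10}$$

By (6), (9), and (b), we have $z_j(k)=y_j(k)/D$ for $1\le j\le n$ and $k\ge2$. Moreover, $\|z(k)\|\le\sqrt m\,\epsilon/(1-\epsilon)\le1$. All components of all $\ell_i(k)$ thus lie in $[36,\xi+2]$, so the starter and the reserves are off in $x(k+1)$.

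For $k\ge2$, the coefficient $c_i+\ell_i(k)^\top A_i$ equals $-2z_j(k)$ for both seller $j^+$ and buyer $j^-$, and $-2Rz_n(k)$ for the large seller. By the tie-break rule, each of these agents is on exactly when its node fires.

Now let $k<k_{\rm out}$. Then (d) persists and $g_i(k)\ge-42\cdot\mathbf1$. Since $\alpha(k)<3/4$, no projection is active, which gives (a). If $k=1$, (8) gives (c).

If $k\ge2$, all agents have $\rho_i(k+1)=2\cdot\mathbf1$, because the graph is complete. This gives (b). The contributions of the two agents in each pair cancel. The switchers are all on if $\gamma_k<0$ and all off otherwise. Hence

$$\sum_iA_ix_i(k+1)-b=-2\cdot\mathbf1\pm3f,\qquad\sum_ig_i(k)=\pm3f, \tag{11}$$

with the plus sign exactly when $\gamma_k<0$. This gives (c) and completes the induction.

*Step 5: conclusion.* The residual in (11) is $(1,-5)^\top$ or $(-5,1)^\top$, so $x(k)$ is infeasible for every $k\le k_{\rm out}$.

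If $h(N)<\infty$, the large seller first turns on in $x(k_{\rm out}+1)$, where $k_{\rm out}\ge h(N)$. Its tightening becomes $2R\mathbf1=\tilde\rho$, the largest possible value. Step 1 and Proposition 1, proved independently below, give (i).

If $h(N)=\infty$, then $\bar\rho=2\cdot\mathbf1$ and no iterate is feasible. By Proposition 1, Assumption 4 must fail. □

*Proof of Corollary 1.* Each of the three tasks distinguishes (i) from (ii), and would decide whether $h(N)<\infty$. The values $\bar\rho$, $\bar x^\star$, $\bar\lambda^\star$ are the same in all runs of type (i). A total computable bound, evaluated at these values and at $W_N$, would therefore bound $h(N)$ whenever it is finite. Running Conway's iteration that long would decide whether it stops. □

### *C. Upper bounds*

**Lemma 3** (Disagreement)**.** *Under Assumptions 1–3, $\|\ell_i(k)-\hat\lambda(k)\|\le\Lambda\alpha(k)$ and $\|\hat\lambda(k+1)-\hat\lambda(k)\|\le G\alpha(k)$. Moreover,*

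$$\hat\lambda(k+1)\ge\hat\lambda(k)+\frac{\alpha(k)}m\sum_ig_i(k), \tag{12}$$

*with equality if no projection is active.*

*Proof.* The increments $\lambda_i(r+1)-\ell_i(r)$ have norm at most $G\alpha(r)$, and averaging preserves the mean. This gives the statements on $\hat\lambda(k+1)$. By [13, Proposition 1], every entry of $W(k)\cdots W(s)$ is within $\Theta\beta^{k-s}$ of $1/m$. Expanding $\ell_i(k)$ in the increments and using (1) gives

$$\|\ell_i(k)-\hat\lambda(k)\|\le mG\Theta\,\alpha(k)\sum_{t\ge1}(t+1)\beta^{t-1}\le\Lambda\alpha(k).\qquad\square$$

The next lemma is a form of the feasibility argument in [1], [2].

**Lemma 4** (Optimal responses)**.** *Under Assumptions 1–4, suppose that $\hat\lambda(k)$ is bounded and that every $x_i(k)$, $k\ge K$, is a response to $\bar\lambda^\star$. Then $K_f\le K$.*

*Proof.* Write $\mathcal P_{\mathrm{LP},\bar\rho}$ in terms of weights on the vertices. By strict complementarity, each $\bar x_i^\star$ lies in the relative interior of the convex hull of the responses to $\bar\lambda^\star$. If more than $p$ agents had several responses, we could move within these hulls while preserving $\sum_iA_ix_i$, and hence the cost. This contradicts uniqueness.

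Consequently, each row of $\sum_iA_ix_i(k)$ varies over $k\ge K$ by at most the corresponding entry of $\bar\rho$. If one such iterate violated a row, that row of $\sum_ig_i(r)$ would be at least the size of the violation for all large $r$. By (12), $\hat\lambda(r)$ would be unbounded. □

*Proof of Theorem 2.* When $p=1$, the usage $A_ix_i$ of the selected response is non-increasing in the multiplier. Since $\ell_i(0)=0$, we have $\bar s_i(k)=\bar s_i:=A_ix_i(1)$ for all $k\ge1$. Thus

$$\hat\rho(k):=\max_i\rho_i(k)=\max_i(\bar s_i-\underline s_i(k))$$

is non-decreasing and takes at most $\sum_i|V_i|$ values. Each value reaches all agents within $(m-1)T$ iterations, unless it is superseded. Call iteration $k$ *regular* if $\rho_i(k+1)=\hat\rho(k+1)$ for all $i$. At most $B$ iterations are not regular.

By uniqueness, $\bar\lambda^\star$ is one of the $\pi_j$. Let $U_i^+$ and $U_i^-$ be the right and left slopes of $\phi_i$ there, and set $U^\pm=\sum_iU_i^\pm$. Then

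$$U^++\bar\rho-b\le-\nu,\qquad\text{and}\qquad U^-+\bar\rho-b>0\ \text{ if }\bar\lambda^\star>0. \tag{13}$$

In particular, $\nu\le mG$. Fix $k\ge k_0$.

Suppose that $\hat\lambda(k)\ge\bar\lambda^\star+d/2$. Then all $\ell_i(k)\ge\bar\lambda^\star+d/4$, so no projection is active and $A_ix_i(k+1)\le U_i^+$. By (13), $\hat\lambda$ decreases by at least $\alpha(k)\nu/m$.

Suppose instead that $\hat\lambda(k)\le\bar\lambda^\star-d/2$, so that $\bar\lambda^\star\ge d$. Set

$$\rho'=\max\Big\{\hat\rho(k+1),\ \max_j(\bar s_j-U_j^-)\Big\}.$$

We claim that $U^-+\rho'-b>0$. Assume otherwise. We show by induction that, for all $r\ge k$,

$$\hat\lambda(r)\le\bar\lambda^\star-d/2+G\alpha(k_0),\qquad\hat\rho(r)\le\rho'.$$

The first inequality gives $\ell_i(r)<\bar\lambda^\star$, hence $A_ix_i(r+1)\ge U_i^-$ and $\hat\rho(r+1)\le\rho'$. If $\hat\lambda(r)\le\bar\lambda^\star-d/2$, the first inequality persists by Lemma 3. Otherwise, all $\ell_i(r)$ lie in $(\bar\lambda^\star-3d/4,\bar\lambda^\star)$. Then no projection is active, the usages equal $U_i^-$, and $\hat\lambda$ does not increase. The induction yields $\bar\rho\le\rho'$, contradicting (13).

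The claim and the definition of $\nu$ give $U^-+\rho'-b\ge\nu$. Since $A_ix_i(k+1)\ge U_i^-$ for every $i$, and $\hat\rho(k+1)\ge\bar s_j-A_jx_j(k+1)$ for every $j$, we obtain

$$\sum_iA_ix_i(k+1)+\hat\rho(k+1)-b\ \ge\ U^-+\rho'-b\ \ge\ \nu. \tag{14}$$

At a regular iteration, $\hat\lambda$ therefore increases by at least $\alpha(k)\nu/m$.

Let $\varepsilon(k)=|\hat\lambda(k)-\bar\lambda^\star|$. Each iteration $k\ge k_0$ changes $\hat\lambda$ by at most $G\alpha(k_0)\le d/4$, and each regular one with $\varepsilon(k)\ge d/2$ reduces $\varepsilon$ by at least $\alpha(k)\nu/m$. Also, $\varepsilon(k_0)\le\pi_J+G\sum_{r<k_0}\alpha(r)$. If $\varepsilon\ge d/2$ throughout $[k_0,k_1]$, then $\varepsilon(k_1)\le2BG\alpha(k_0)<d/2$, a contradiction.

Once $\varepsilon$ has fallen below $d/2$, it never exceeds $d/2+(B+1)G\alpha(k_0)$. Hence $|\ell_i(k)-\bar\lambda^\star|\le3d/4$ for all $k\ge k_1$. Responses to such multipliers are responses to $\bar\lambda^\star$, and Lemma 4 applies. □

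**Remark 1.** *Inequality (14) explains the difference between the two theorems. When $p=1$, an agent that raises the tightening has reduced its own usage by at least as much. When $p=2$, the large seller supplies $R$ and raises the tightening to $2R$. One late response can then move the optimum away from the tie at which the run was stalled.* □

*Proof of Proposition 1.* Let $\varepsilon(k)^2=\sum_i\|\ell_i(k)-\bar\lambda^\star\|^2$ and $k\ge k_0$. The vector $g_i(k)$ is a supergradient at $\ell_i(k)$ of the $G$-Lipschitz concave function $\phi_i(\lambda)-\lambda^\top(b-\bar\rho)/m$. Using Lemma 3 and $\sigma\le mG$,

$$\sum_ig_i(k)^\top(\ell_i(k)-\bar\lambda^\star)\le-\sigma\|\hat\lambda(k)-\bar\lambda^\star\|+mG\Lambda\alpha(k)\le-\frac{\sigma\varepsilon(k)}{\sqrt m}+2mG\Lambda\alpha(k).$$

Projection and averaging are non-expansive, so

$$\varepsilon(k+1)^2\le\varepsilon(k)^2-\frac{2\sigma\alpha(k)}{\sqrt m}\varepsilon(k)+mG(4\Lambda+G)\alpha(k)^2.$$

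If $\varepsilon(k)\ge\eta/2$, the choice of $k_0$ gives $\varepsilon(k+1)\le\varepsilon(k)-\sigma\alpha(k)/(2\sqrt m)$. Otherwise, $\varepsilon(k+1)\le\varepsilon(k)+\sqrt mG\alpha(k)\le\eta$. Since $\varepsilon(k_0)\le\sqrt m(\|\bar\lambda^\star\|+G\sum_{r<k_0}\alpha(r))$, we have $\varepsilon(k)\le\eta$ for all $k\ge k_1$, and Lemma 4 applies. Neither this argument nor Lemmas 3 and 4 change if $\rho_i(0)=\tilde\rho$. □

## IV. Application: the distributed subgradient method

The relay network also runs without integer variables or tightening. Consider the method of [13] for minimizing $\sum_iF_i(\lambda)$ over $\lambda\in\mathbb R$:

$$\ell_i(k)=\sum_jW_{ij}\lambda_j(k),\qquad\lambda_i(k+1)=\ell_i(k)-\alpha(k)F_i'(\ell_i(k)),\qquad k\ge2, \tag{15}$$

where $F_i'$ is the subgradient of least absolute value.

**Corollary 2** (Scalar convex problems)**.** *Let $\alpha(k)=(k+1)^{-\alpha_2}$ with $\alpha_2\in[0,1]$, and let $\epsilon>0$. There are fixed convex piecewise linear functions $F_i$ with sum $n|\lambda|$, fixed initial values, and a fixed agent $i$ for which the following problem is undecidable. Given a rational, symmetric, doubly stochastic $W$ within distance $\epsilon$ of exact averaging, does (15) produce $\ell_i(k)>0$ for some $k$?*

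*Proof.* Keep only the paired agents, and use (7) with the unpaired block removed and $\Pi$ resized. Set $F_{0^\pm}(\lambda)=\pm\lambda$ and $F_{j^\pm}(\lambda)=\max\{\pm\lambda,0\}$ for $1\le j\le n$, and let the other functions vanish. Initialize $\lambda_{j^\pm}(2)=\mp\alpha(1)$ for $j=0,1$, and all other values at zero.

By induction, the mean stays zero and $\ell_{j^\pm}(k)=\pm z_j(k)$, with $z(k)$ as in (10) and $\tilde u(r)=(u(r),0)$ for all $r\ge1$. Thus $\ell_{n^+}(k)=y_n(k)/D$. The proof of Proposition 2 uses the step size only through (1), which holds for all $\alpha_2\in[0,1]$. □

## V. Concluding remarks

For the algorithm of [3] with power-law step sizes, the assumptions that guarantee finite-time feasibility give an explicit bound with one coupling constraint and no computable bound with two. In the latter case, no computable time-out separates the runs that will succeed from those that will not. Starting from the worst-case tightening restores an explicit bound, provided that the corresponding primal and dual solutions are unique.

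The negative result concerns the worst case. It uses exact arithmetic, specially designed weights, and agents that are tied under a transient value of the tightening. Assumption 4 permits such ties because it concerns only the final value. We make no claim about typical instances or randomly perturbed costs. We leave open whether $K_f$ has a computable bound when uniqueness holds at every tightening visited, and whether the scheme of [2], with a central unit, has one for $p\ge2$.

## References

[1] R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, and M. Morari, "A decomposition method for large scale MILPs, with performance guarantees and a power system application," *Automatica*, vol. 67, pp. 144–156, 2016.

[2] A. Falsone, K. Margellos, and M. Prandini, "A decentralized approach to multi-agent MILPs: finite-time feasibility and performance guarantees," *Automatica*, vol. 103, pp. 141–150, 2019.

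[3] A. Falsone, K. Margellos, and M. Prandini, "A distributed iterative algorithm for multi-agent MILPs: finite-time feasibility and performance characterization," *IEEE Control Systems Letters*, vol. 2, no. 4, pp. 563–568, 2018.

[4] A. Camisa, I. Notarnicola, and G. Notarstefano, "Distributed primal decomposition for large-scale MILPs," *IEEE Transactions on Automatic Control*, vol. 67, no. 1, 2022. arXiv:2010.14446.

[5] L. Manieri, A. Falsone, and M. Prandini, "A novel decentralized approach to large-scale multi-agent MILPs," *IFAC-PapersOnLine*, vol. 56, no. 2, pp. 5919–5924, 2023.

[6] L. Manieri, A. Falsone, and M. Prandini, "DualBi: A dual bisection algorithm for non-convex problems with a scalar complicating constraint," arXiv:2402.03013, 2024.

[7] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," in *Conference on Learning Theory*, 2019.

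[8] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, vol. 132, pp. 113–128, 1994.

[9] W. Maass, "Lower bounds for the computational power of networks of spiking neurons," *Neural Computation*, vol. 8, no. 1, pp. 1–40, 1996.

[10] R. Alur *et al.*, "The algorithmic analysis of hybrid systems," *Theoretical Computer Science*, vol. 138, no. 1, pp. 3–34, 1995.

[11] J. M. Greenberg and S. P. Hastings, "Spatial patterns for discrete models of diffusion in excitable media," *SIAM Journal on Applied Mathematics*, vol. 34, no. 3, pp. 515–523, 1978.

[12] J. H. Conway, "FRACTRAN: A simple universal programming language for arithmetic," in *Open Problems in Communication and Computation*. Springer, 1987, pp. 4–26.

[13] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, no. 4, pp. 922–938, 2010.
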